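\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[prop]{Definition}

\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\ZB}{Z_{\mathrm{B}}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\def\egaldef{\stackrel{\mbox{\tiny def}}{=}}

\title{Belief Propagation fixed points bound the partition function
of frustrated binary models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
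Each fixed point of belief propagation gives an estimate of the partition
function of a Markov random field. For attractive binary models, Ruozzi
proved that this estimate is a lower bound. We extend his inequality to all
binary pairwise models, with arbitrary graphs, fields and signs of the
couplings. The price is an explicit product over frustrated cycles with an
attached path, weighted by the correlations of the beliefs, and there are
cases of equality. The proof writes the ratio of the partition function to
its estimate as the mean of a nonnegative variable, obtained by running unit
clause propagation on a random 2-SAT formula. As a consequence, under the
local stability condition $\lambda_1\mu_2<1$ of Martin, Lasgouttes and
Furtlehner, the estimate is a lower bound up to an error per edge which
vanishes as frustrated cycles get longer, however many other fixed points
there are. The constant $1$ in this condition cannot be increased.
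\end{abstract}

\section{Introduction}

This paper deals with Markov random fields (MRF) made of binary variables
which interact by pairs. Given a finite simple graph $\G=(\V,\E)$, such a
field is a probability measure on $\{-1,1\}^\V$ of the form
\begin{equation}\label{eq:joint}
p(\x)=\frac1Z\prod_{i\in\V}\phi_i(x_i)\prod_{ij\in\E}\psi_{ij}(x_i,x_j),
\end{equation}
where the functions $\phi_i$ and $\psi_{ij}$ are strictly positive and $Z$
is the partition function. Let $s_{ij}$ be the sign of
$\psi_{ij}(1,1)\psi_{ij}(-1,-1)-\psi_{ij}(1,-1)\psi_{ij}(-1,1)$. An edge for
which this quantity vanishes can be absorbed in $\phi_i$ and $\phi_j$, so we
assume that $s_{ij}=\pm1$. The model is \emph{attractive} when all signs are
positive, and a cycle of $\G$ is \emph{frustrated} when the product of its
signs is $-1$.

Since $Z$ is hard to compute, it is often approximated by means of the
belief propagation (BP) algorithm~\cite{Pearl}. Each fixed point $b$ of BP
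is a stationary point of the Bethe free energy~\cite{YFW} and provides an
estimate $\ZB(b)$ of $Z$. Fixed points can be numerous, which has been used
to store several patterns in a single model~\cite{FLA}. With this use in
mind, Martin, Lasgouttes and Furtlehner~\cite{MLF} proved that a fixed point
is locally stable as soon as $\lambda_1\mu_2<1$, where $\lambda_1$ is the
Perron eigenvalue of the non-backtracking matrix of the graph and $\mu_2$ is
the largest correlation between neighbors under the beliefs. Their theorem
describes the behavior of the algorithm. It leaves open whether such a fixed
point says anything true about the field itself.

For attractive models, the inequality $Z\ge\ZB(b)$ was conjectured by
Sudderth, Wainwright and Willsky~\cite{SWW} and proved by
Ruozzi~\cite{Ruozzi}, whose result also covers log-supermodular factors of
higher order. Other proofs are in~\cite{WJ,Watanabe}, and a counterpart for
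real stable factors is in~\cite{SV}. By flipping variables, the inequality
extends to models without frustrated cycles, but as soon as there is one, it
fails for some choice of the $\phi_i$ (see~\cite{Watanabe}). In the presence
of frustration, the loop series of Chertkov and Chernyak~\cite{CC} expresses
$Z/\ZB(b)$ exactly. Its terms have both signs, however, and they contain
vertex weights which blow up when the beliefs are strongly biased. Rigorous
estimates are known under correlation decay~\cite{Weitz}, or under a decay
assumption on all the terms of the series~\cite{MSTA}. The bounds
of~\cite{SKZ} rest on a spectral condition close to the one used here; they
are upper bounds, for ferromagnets at high temperature.

We prove that, for every model~\eqref{eq:joint} and every fixed point,
\begin{equation}\label{eq:intro}
Z\;\ge\;\ZB(b)\prod_{L}\Bigl(1-\prod_{ij\in L}|r_{ij}|\Bigr).
\end{equation}
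Here $r_{ij}$ is the correlation coefficient of the belief $b_{ij}$, and $L$
runs over the subgraphs made of a frustrated cycle and a (possibly trivial)
pendant path. Theorem~\ref{thm:main} is a sharper form of~\eqref{eq:intro},
which also exhibits a component of $p$ carrying this mass.
Theorem~\ref{thm:stable} shows that the stability condition of~\cite{MLF}
controls the loss, with no assumption on the degrees, the potentials, the
unfrustrated cycles or the other fixed points. The proof borrows from the
cluster representation of Fortuin and Kasteleyn~\cite{FK}, and from the
classical treatment of 2-SAT by unit propagation and chains of
implications~\cite{EIS,APT}.

Section~\ref{sec:bp} recalls the algorithm and the stability condition.
Section~\ref{sec:random} associates a random formula to a fixed point and
derives a representation of $Z/\ZB(b)$ without cancellations. The lower
bounds are proved in Section~\ref{sec:bounds}, along with their consequences
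and with examples that delimit them. Section~\ref{sec:conclusion} contains
closing remarks.

\section{Belief propagation and the Bethe estimate}\label{sec:bp}

For a pairwise model, BP iterates on positive messages the rules
\[
m_{j\to i}(x_i)\gets\sum_{x_j}\psi_{ij}(x_i,x_j)\,n_{j\to i}(x_j),\qquad
n_{j\to i}(x_j)\egaldef\phi_j(x_j)\prod_{k\sim j,\,k\ne i}m_{k\to j}(x_j),
\]
each message being normalized after its update. At a fixed point, the
beliefs
\[
b_i(x_i)\egaldef\frac{\phi_i(x_i)}{Z_i}\prod_{j\sim i}m_{j\to i}(x_i),\qquad
b_{ij}(x_i,x_j)\egaldef
\frac{\psi_{ij}(x_i,x_j)}{Z_{ij}}\,n_{i\to j}(x_i)\,n_{j\to i}(x_j),
\]
where $Z_i$ and $Z_{ij}$ make them probability measures, are compatible: the
marginals of $b_{ij}$ are $b_i$ and $b_j$. With $d_i$ the degree of $i$, the
Bethe estimate is
\[
\ZB(b)\egaldef\prod_{ij\in\E}Z_{ij}\prod_{i\in\V}Z_i^{1-d_i},
\]
and $-\log\ZB(b)$ is the Bethe free energy of $b$. Since
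$\prod_{j\sim i}n_{i\to j}=\phi_i\,(Z_ib_i)^{d_i-1}$, one has the usual
reparametrization
\begin{equation}\label{eq:repar}
Z\,p(\x)=\ZB(b)\,W(\x),\qquad
W(\x)\egaldef\prod_{i\in\V}b_i(x_i)\prod_{ij\in\E}\hat\psi_{ij}(x_i,x_j),
\qquad\hat\psi_{ij}\egaldef\frac{b_{ij}}{b_i\,b_j}.
\end{equation}
The quantity to be bounded is therefore
\[
R\egaldef\frac{Z}{\ZB(b)}=\sum_\x W(\x).
\]
Conversely, any positive compatible family $b$ is a fixed point of the model
with potentials $b_i$ and $\hat\psi_{ij}$, for constant messages. In
particular, our results apply to the restriction of $b$ to a subgraph.

We write $x_i^*$ for a most likely value under $b_i$, and
\[
\sigma_i\egaldef\sqrt{b_i(1)\,b_i(-1)},\qquad
\tau_i(x)\egaldef\sqrt{b_i(x)/b_i(-x)},
\]
so that
\begin{equation}\label{eq:tau}
\tau_i(-x)=\frac1{\tau_i(x)},\qquad b_i(x)=\sigma_i\,\tau_i(x),\qquad
\tau_i(1)+\tau_i(-1)=\frac1{\sigma_i}.
\end{equation}
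The functions $1$ and $x\mapsto x/\tau_i(x)$ form an orthonormal basis of
$L^2(b_i)$. By compatibility,
\begin{equation}\label{eq:psihat}
\hat\psi_{ij}(x,y)=1+r_{ij}\,\frac{x\,y}{\tau_i(x)\,\tau_j(y)},
\end{equation}
where $r_{ij}\in(-1,1)$ is the correlation coefficient of $b_{ij}$. Its sign
is $s_{ij}$, because $b_{ij}$ and $\psi_{ij}$ differ by positive functions
of one variable. The \emph{weight} $w(P)$ of a walk or a subgraph $P$ is the
product of the $|r_{ij}|$ along its edges.

The derivative of $\log[m_{j\to i}(1)/m_{j\to i}(-1)]$ with respect to the
same quantity for $m_{k\to j}$, $k\ne i$, equals $r_{ij}\sigma_j/\sigma_i$.
The Jacobian of BP at $b$ is thus similar to the matrix $J$, indexed by
oriented edges, whose nonzero entries are (see~\cite{WF})
\[
J_{ij}^{jk}\egaldef r_{ij},\qquad k\ne i.
\]
Let $\rho(b)$ be the spectral radius of the matrix $|J|$ of absolute values.
We call $b$ \emph{absolutely stable} when $\rho(b)<1$; this implies local
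stability. In the present setting, the quantities of~\cite{MLF} are
$\mu_2=\max|r_{ij}|$ and the spectral radius $\lambda_1$ of the $0$-$1$
matrix having the same support as $J$. Hence
\[
\rho(b)\le\lambda_1\mu_2,
\]
and a fixed point such that $\lambda_1\mu_2<1$ is absolutely stable.

\section{Beliefs and random constraints}\label{sec:random}

From now on $b$ is a fixed point, and the vertices are numbered
$1,\dots,n$ from the most biased to the least biased:
\begin{equation}\label{eq:order}
\sigma_1\le\sigma_2\le\dots\le\sigma_n.
\end{equation}

On each edge $jk$, exactly two pairs of values $(x,y)$ satisfy
$s_{jk}\,xy=-1$. We declare each of them \emph{forbidden} with probability
\begin{equation}\label{eq:theta}
\theta_{jk}(x,y)\egaldef\frac{|r_{jk}|}{\tau_j(x)\,\tau_k(y)}
=1-\hat\psi_{jk}(x,y)\in(0,1),
\end{equation}
all these $2|\E|$ choices being independent. This defines a random 2-SAT
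formula, which we try to solve greedily while keeping track of a weight.

\begin{defin}\label{def:prop}
The \emph{propagation process} starts with $M=1$ and no assigned vertex, and
goes through stages $i=1,\dots,n$. Stage $i$ is void if $i$ is already
assigned. Otherwise, $X_i$ is drawn from $b_i$, independently of everything
else. Then, as long as an unexamined edge $jk$ has an assigned endpoint $j$,
one such pair $(j,k)$ is selected by a fixed rule and the edge is
\emph{examined} as follows. Let $y=s_{jk}X_j$. If $(X_j,-y)$ is not
forbidden on $jk$, nothing happens. If it is forbidden, then
\begin{enumerate}
\item[(a)] if $k$ is not assigned, we set $X_k=y$;
\item[(b)] if $k$ is assigned and $X_k=y$, we multiply $M$ by $1/b_k(y)$;
\item[(c)] if $k$ is assigned and $X_k=-y$, there is a \emph{conflict}: we
set $M=0$ and the process stops.
\end{enumerate}
\end{defin}

Without conflict, the process ends with a full configuration $\X$ and a
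weight $M\ge1$.

\begin{prop}\label{prop:repr}
For every configuration $\x$, $W(\x)=\Ex\bigl[M\,\ind{\X=\x}\bigr]$.
In particular,
\begin{equation}\label{eq:repr}
\frac{Z}{\ZB(b)}=\Ex[M]\ge\Pb(\text{no conflict}).
\end{equation}
\end{prop}

\begin{proof}
Consider an edge $jk$ and a value $x$, and let $y=s_{jk}x$ and
$\theta=\theta_{jk}(x,-y)$. We claim that
\begin{equation}\label{eq:mix}
\hat\psi_{jk}(x,z)=(1-\theta)+\theta\,\frac{\ind{z=y}}{b_k(y)},
\qquad z=\pm1.
\end{equation}
For $z=-y$, this is~\eqref{eq:theta}. For $z=y$, since
$\theta=|r_{jk}|\tau_k(y)/\tau_j(x)$, the right-hand side equals
$1+\theta/\tau_k(y)^2=1+|r_{jk}|/(\tau_j(x)\tau_k(y))$, in agreement
with~\eqref{eq:psihat}.

Now fix $\x$. At any step of the process, let $A$ be the set of assigned
vertices, $F$ the set of unexamined edges, and
\[
Y\egaldef M\prod_{j\in A}\ind{X_j=x_j}\prod_{k\notin A}b_k(x_k)
\prod_{jk\in F}\hat\psi_{jk}(x_j,x_k).
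\]
Initially $Y=W(\x)$, and at the end $Y=M\ind{\X=\x}$. The number of steps is
bounded, so it is enough to check that $Y$ is a martingale. Drawing $X_i$
replaces the factor $b_i(x_i)$ by $\ind{X_i=x_i}$, which has this mean. When
$jk$ is examined, we may suppose that $x_j=X_j$, as otherwise $Y$ stays at
$0$. The factor $\hat\psi_{jk}(X_j,x_k)$ is then replaced by $1$ if
$(X_j,-y)$ is not forbidden, and by $\ind{x_k=y}/b_k(y)$ in each of the
cases (a), (b) and~(c). An edge is examined only once, so the status of this
pair is independent of the past, and~\eqref{eq:mix} shows that the
conditional mean of $Y$ is preserved.
\end{proof}

In an attractive model, all the vertices assigned during one stage receive
the same value, and no conflict can occur. Thus~\eqref{eq:repr} already
contains the pairwise case of Ruozzi's theorem. When all $b_i$ are uniform,
$\theta_{jk}=|r_{jk}|$, each cycle closed without conflict doubles $M$, and
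one recovers the representation of~\cite{FK}.

In order to locate conflicts in general, consider a walk
$P=(v_0,\dots,v_\ell)$ with distinct edges. A value $y_0$ at $v_0$ is
\emph{carried} along $P$ by $y_m=s_{v_{m-1}v_m}\,y_{m-1}$. We say that $P$
is \emph{open from $y_0$} if, for each $m$, the pair $(y_{m-1},-y_m)$ is
forbidden on the edge $v_{m-1}v_m$. The probabilities~\eqref{eq:theta} can
be close to $1$ even when the correlations are small, but their product
telescopes:
\begin{equation}\label{eq:tele}
\Pb(P\text{ is open from }y_0)
=w(P)\,\frac{\tau_{v_\ell}(y_\ell)}{\tau_{v_0}(y_0)}.
\end{equation}
Moreover, $P$ is open from $y_0$ if, and only if, the reversed walk is open
from $-y_\ell$, since both events involve the same pairs. A frustrated cycle
based at $u$ carries $y$ to $-y$, so its being open from $y$ does not depend
on the direction of travel.

\begin{defin}
A \emph{lasso} $L$ consists of a cycle and of a path, the \emph{stem}, which
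goes from a vertex called the \emph{tip} to a vertex $u(L)$ of the cycle,
and meets the cycle only there. The stem may have length zero. The lasso is
traveled from its tip to $u(L)$, then once around the cycle. We denote by
$\La_i$ the set of lassos whose cycle is frustrated, whose tip is $i$, and
whose vertices all belong to $\{i,\dots,n\}$.
\end{defin}

A given subgraph occurs at most once in $\bigcup_i\La_i$, since the tip has
to be its first vertex.

\begin{lem}\label{lem:witness}
Let $H$ be the subgraph induced by the vertices which are unassigned at the
beginning of stage $i$. If a conflict occurs during this stage, then some
lasso of $\La_i$ contained in $H$ is open from $X_i$.
\end{lem}

\begin{proof}
The vertices of $H$ belong to $\{i,\dots,n\}$, and its edges are exactly
those that are unexamined when the stage begins. The edges for which
case~(a) occurs during the stage form a tree in $H$, rooted at $i$. The path
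of this tree from a vertex $v$ to a descendant $v'$ is open from $X_v$, and
carries $X_v$ to $X_{v'}$.

Let the conflict occur on $jk$. Both endpoints are in the tree, and the edge
is not. Let $u$ be the last common vertex of the tree paths from $i$ to $j$
and from $i$ to $k$. Follow the tree from $i$ to $j$, cross the edge $jk$,
and go back along the tree from $k$ to $u$. This walk travels a lasso. Up to
its arrival at $k$ through $jk$, it is open from $X_i$ and carries $X_i$ to
$s_{jk}X_j=-X_k$. By reversal, the remaining part is open from $-X_k$ and
carries this value to $-X_u$. The lasso is therefore open from $X_i$. Its
cycle carries $X_u$ to $-X_u$, so it is frustrated.
\end{proof}

\section{Lower bounds from BP fixed points}\label{sec:bounds}

It remains to bound from below the probability of avoiding conflicts. We
rely on the inequality of Harris~\cite{Harris}: for nonnegative functions of
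independent Bernoulli variables which are all nonincreasing, the mean of the
product is at least the product of the means.

\subsection{Arbitrary fixed points}

With the numbering~\eqref{eq:order}, let
\[
\Gamma_i(b)\egaldef\prod_{L\in\La_i}
\Bigl(1-\frac{\sigma_i}{\sigma_{u(L)}}\,w(L)\Bigr),\qquad
\Gamma(b)\egaldef\prod_{i\in\V}\Gamma_i(b).
\]
All factors are positive, since $\sigma_i\le\sigma_{u(L)}$. Let also $\nu_b$
be the law of $\X$ when the propagation process is modified as follows: a
stage which meets a conflict is undone and started again, after redrawing
$X_i$ and the forbidden pairs between unassigned vertices.

\begin{theo}\label{thm:main}
For any model~\eqref{eq:joint} and any fixed point $b$ of BP,
\begin{equation}\label{eq:main}
Z\ge\Gamma(b)\,\ZB(b).
\end{equation}
More precisely, $Z\,p(\x)\ge\Gamma(b)\,\ZB(b)\,\nu_b(\x)$ for every
configuration $\x$.
\end{theo}

Inequality~\eqref{eq:intro} follows at once. The second statement says that
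$p$ is a mixture, one component of which is $\nu_b$, with weight
$\Gamma(b)\ZB(b)/Z$. This component can be sampled from the beliefs alone.

When $\G$ is a single frustrated cycle, expanding~\eqref{eq:psihat} gives
$R=1-w(\G)$, and~\eqref{eq:main} is an equality.
Section~\ref{ssec:limits} gives other cases of equality, in which the stems
are needed. The proof rests on an estimate for one stage.

\begin{lem}\label{lem:stage}
Given any history without conflict of the stages $1,\dots,i-1$, the
probability that stage $i$ has no conflict is at least $\Gamma_i(b)$.
\end{lem}

\begin{proof}
We may assume that the stage is not void. The forbidden pairs on the graph
$H$ of Lemma~\ref{lem:witness} are independent of the history. Let
$L\in\La_i$ be contained in $H$, and let $u=u(L)$. If the stem carries $x$
to $y$, the whole lasso carries $x$ to $-y$, and by~\eqref{eq:tele} it is
open from $x$ with probability
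\[
\pi_L(x)=\frac{w(L)}{\tau_i(x)\,\tau_u(y)}.
\]
Being open is an increasing event. By Lemma~\ref{lem:witness} and Harris's
inequality, the probability of no conflict is at least
\begin{equation}\label{eq:harris}
\sum_{x=\pm1}b_i(x)\prod_{L}\bigl(1-\pi_L(x)\bigr),
\end{equation}
where the product is over the lassos of $\La_i$ contained in $H$.

We now use the numbering. As $\sigma_i\le\sigma_u$, we have
$\tau_i(x_i^*)\ge\tau_u(x_u^*)$, and so $\tau_i(x_i^*)\tau_u(y)\ge1$ for
both values of $y$. Since $\pi_L(x)\pi_L(-x)=w(L)^2$, it follows that
\[
\pi_L(x_i^*)\le w(L)\le\pi_L(-x_i^*).
\]
The factors in~\eqref{eq:harris} are thus all monotone in $x$ in the same
direction. By Harris's inequality for this single variable,
\eqref{eq:harris} is at least
$\prod_L\bigl(1-\sum_xb_i(x)\pi_L(x)\bigr)$. Finally, by~\eqref{eq:tau},
\[
\sum_xb_i(x)\,\pi_L(x)=w(L)\,\sigma_i\sum_y\frac1{\tau_u(y)}
=w(L)\,\frac{\sigma_i}{\sigma_u},
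\]
and including the other lassos of $\La_i$ only decreases the product.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the modified process, each stage has its original law given the past,
conditioned on having no conflict. By Lemma~\ref{lem:stage}, every complete
history without conflict has, in the original process, at least $\Gamma(b)$
times its probability in the modified one. Since $M\ge1$ for such histories,
Proposition~\ref{prop:repr} yields
\[
W(\x)\ge\Pb(\text{no conflict},\ \X=\x)\ge\Gamma(b)\,\nu_b(\x).
\]
By~\eqref{eq:repar} this is the second statement, and the first one follows
by summing over $\x$.
\end{proof}

The same argument gives a bound without stems, which is useful when the
biases are moderate.

\begin{lem}\label{lem:cycles}
Suppose that $b_u(x)\le\kappa\,b_u(-x)$ for all $u$ and $x$, and that
$\kappa\,w(C)\le1$ for every frustrated cycle $C$. Then
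\[
Z\ge\ZB(b)\prod_{C\text{ frustrated}}\bigl(1-\kappa\,w(C)\bigr)^{2|C|}.
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:witness}, a conflict requires a frustrated cycle $C$, a
base point $u\in C$ and a value $y$ from which $C$ is open. Each $C$ gives
$2|C|$ such increasing events, and by~\eqref{eq:tele} each has probability
$w(C)/\tau_u(y)^2\le\kappa\,w(C)$. We conclude with Harris's inequality
and~\eqref{eq:repr}.
\end{proof}

\subsection{Stable fixed points}

Up to the boundary factor in~\eqref{eq:tele}, the probabilities of open
walks are products of entries of $|J|$. The matrix which controls small
perturbations of the messages therefore also controls the propagation
process. For an absolutely stable fixed point, define
\[
\chi_u\egaldef1+\sum_{j\sim u}\bigl[(\I-|J|)^{-1}|r|\bigr]_{uj},\qquad
c_u\egaldef\frac14\sum_{j\sim u}
\bigl[(\I-|J|)^{-1}-(\I-J)^{-1}\bigr]_{uj}^{uj},
\]
where $|r|$ is the vector of the $|r_{ij}|$, indexed by oriented edges.

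\begin{theo}\label{thm:stable}
Let $b$ be a fixed point with $\rho(b)\le\rho$ for some $\rho\in(0,1)$,
which holds in particular if $\lambda_1\mu_2\le\rho$. Suppose that every
frustrated cycle has length at least $g\ge3$. Then
\begin{enumerate}
\item[(i)] $\displaystyle
\log Z\ge\log\ZB(b)-\frac1{1-\rho^g}\sum_{u\in\V}\chi_u\,c_u$;
\item[(ii)] $\displaystyle
\log Z\ge\log\ZB(b)-\frac{2\,|\E|}{1-\rho}\,
\frac{\kappa\rho^g}{1-\kappa\rho^g}$, whenever $\kappa\rho^g<1$ and
$b_u(x)\le\kappa\,b_u(-x)$ for all $u$ and $x$;
\item[(iii)] $\displaystyle
\log Z\ge\log\ZB(b)-\frac{20\,|\E|}{(1-\rho)^2\,g}$.
\end{enumerate}
\end{theo}

Part (i) turns an absolutely stable fixed point, on any graph, into a
certified lower bound at the cost of two matrix inversions. In part (iii),
the error per edge depends on $\rho$ and $g$ alone. The degrees and the
biases are unrestricted, and the graph may have any number of short
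unfrustrated cycles.

For part (iii) we need to dispose of the strongly biased variables. Let
$a_i\egaldef\log\tau_i(x_i^*)\ge0$, and let $R_h$ be the ratio $R$ for the
restriction of $b$ to the subgraph induced by $\{i:a_i\le h\}$.

\begin{lem}\label{lem:freeze}
For every $T>0$, there is $h\in[T,2T]$ such that
$\log R\ge\log R_h-2|\E|/T$.
\end{lem}

\begin{proof}
Isolated vertices affect neither ratio, so we assume that there are none,
and then $|\V|\le2|\E|$. Let $h\in[T,2T]$ and $U=\{i:a_i>h\}$. In the sum
defining $R$, keep only the configurations with $x_i=x_i^*$ on $U$. For
those, by~\eqref{eq:psihat},
\begin{itemize}
\item a vertex $i\in U$ contributes
$(1+e^{-2a_i})^{-1}\ge\exp(-e^{-2T})$;
\item an edge inside $U$ contributes at least $1-e^{-2T}$;
\item an edge $ij$ with $i\in U$ and $j\notin U$ contributes at least
$1-e^{-(a_i-a_j)}$, whatever $x_j$ is.
\end{itemize}
The remaining factors sum to $R_h$. We have $e^{-2T}\le1/(4T)$, and
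$-\log(1-e^{-d})\le1/(e^d-1)\le1/d$ for $d>0$. Therefore
\[
\log R\ge\log R_h-\frac{|\E|}{2T}-\frac{|\E|}{2T}
-\sum_{ij\in\E:\ a_j\le h<a_i}\frac1{a_i-a_j}.
\]
If $h$ is uniform on $[T,2T]$, an edge $ij$ appears in the last sum with
probability at most $|a_i-a_j|/T$. The mean of this sum is thus at most
$|\E|/T$, and a suitable $h$ exists.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
A cycle $C$ of length $\ell$ contributes $w(C)$ to $2\ell$ diagonal entries
of $|J|^\ell$. The diagonal entries of a nonnegative matrix do not exceed
its spectral radius, so that
\begin{equation}\label{eq:trace}
w(C)\le\rho^{|C|},\qquad
\sum_{C:\,|C|=\ell}2\ell\,w(C)\le\operatorname{tr}|J|^\ell
\le2|\E|\,\rho^\ell.
\end{equation}

Expanding the inverse shows that $\chi_u$ is the total weight of the
non-backtracking walks starting at $u$, including the trivial one. It bounds
the total weight of the stems ending at $u$. Every frustrated lasso has
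weight at most $\rho^g$, and $-\log(1-t)\le t/(1-t)$, whence
\begin{equation}\label{eq:gamma}
-\log\Gamma(b)\le\frac1{1-\rho^g}
\sum_{C\text{ frustrated}}w(C)\sum_{u\in C}\chi_u.
\end{equation}
In a diagonal entry of $(\I-|J|)^{-1}-(\I-J)^{-1}$, a closed walk counts for
twice its weight if its sign is negative, and for zero otherwise. A cycle
through $u$ can be traveled in two directions, so the frustrated cycles
through $u$ have total weight at most $c_u$. With Theorem~\ref{thm:main},
this proves~(i).

For (ii), Lemma~\ref{lem:cycles} and~\eqref{eq:trace} give
\[
-\log R\le\frac{\kappa}{1-\kappa\rho^g}
\sum_{C\text{ frustrated}}2|C|\,w(C)
\le\frac{\kappa}{1-\kappa\rho^g}\,\frac{2|\E|\,\rho^g}{1-\rho}.
\]

For (iii), take $T=\frac g8\log\frac1\rho\ge\frac g8(1-\rho)$, and $h$ as in
Lemma~\ref{lem:freeze}. Passing to a subgraph does not increase $\rho(b)$.
Part (ii) thus applies to $R_h$ with $\kappa=e^{4T}$, for which
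$\kappa\rho^g=e^{-4T}$. We obtain
\[
-\log R\le\frac{2|\E|}{T}+\frac{2|\E|}{(1-\rho)(e^{4T}-1)}
\le\frac{5\,|\E|}{2T(1-\rho)}\le\frac{20\,|\E|}{(1-\rho)^2g}.\qedhere
\]
\end{proof}

On random graphs, the lower bound can be matched by the first moment. A
random $N$-cover $\G_N$ of $\G$ is obtained by taking $N$ copies of each
vertex and, independently for each edge $ij$, a uniform perfect matching
between the copies of $i$ and those of $j$. The potentials are inherited
from $\G$. Vontobel~\cite{Vontobel} proved that
$\limsup_N\frac1N\log\Ex[Z(\G_N)]$ is minus the global minimum of the Bethe
free energy of the model on $\G$.

\begin{cor}\label{cor:covers}
If $b$ is absolutely stable, there is a constant $K$ such that
$\Ex[\log Z(\G_N)]\ge N\log\ZB(b)-K$ for all $N$. If $b$ is moreover a
global minimizer of the Bethe free energy, then
$\frac1N\log Z(\G_N)\to\log\ZB(b)$ in probability.
\end{cor}

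\begin{proof}
The fixed point lifts to $\G_N$, with Bethe estimate $\ZB(b)^N$.
Non-backtracking walks lift uniquely from a given starting point, so
$\rho(b)$ and the $\chi_u$ are unchanged. By~\eqref{eq:gamma},
\[
\log Z(\G_N)\ge N\log\ZB(b)-K'S_N,\qquad
S_N\egaldef\sum_{C\subset\G_N}2|C|\,w(C),
\]
with $K'$ independent of $N$. A cycle of $\G_N$ of length $\ell$, with a
base point and a direction, projects onto one of the closed walks counted by
$\operatorname{tr}|J|^\ell$. Suppose that such a walk visits $n_v$ times the
vertex $v$ and $m_e$ times the edge $e$. It has no lift which is a cycle if
some $n_v$ exceeds $N$. Otherwise, the mean number of such lifts is
$\prod_v(N)_{n_v}/\prod_e(N)_{m_e}$, where $(N)_k=N(N-1)\cdots(N-k+1)$. As
the walk does not backtrack, $m_e\le n_v$ for $v\in e$, while
$\sum_{e\ni v}m_e=2n_v$. Since $(N)_k^{1/k}$ is nonincreasing in $k$, we
have, with products over the visited vertices and edges,
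\[
\prod_e(N)_{m_e}\ge\prod_e\prod_{v\in e}(N)_{n_v}^{m_e/(2n_v)}
=\prod_v(N)_{n_v}.
\]
Hence $\Ex[S_N]\le\sum_{\ell\ge1}\operatorname{tr}|J|^\ell<\infty$, which
gives the first claim. The second one follows from Vontobel's theorem and
from Markov's inequality, applied to $S_N$ and to $Z(\G_N)$.
\end{proof}

\subsection{Multiple fixed points}

Call $\x^*=(x_i^*)_{i\in\V}$ the \emph{pattern} of $b$. Since
Theorem~\ref{thm:main} holds configuration by configuration, the
contributions of fixed points with distant patterns can be added. For an
absolutely stable $b$, let
\[
D(b)\egaldef\frac1{\min_i\Gamma_i(b)}\sum_{u\in\V}\chi_u\,b_u(-x_u^*).
\]

\begin{prop}\label{prop:sum}
Let $\mathcal B$ be a set of absolutely stable fixed points, whose patterns
are at mutual Hamming distances at least $d>0$. Then
\[
Z\ge\sum_{b\in\mathcal B}\Bigl(1-\frac{2D(b)}{d}\Bigr)\,\Gamma(b)\,\ZB(b).
\]
\end{prop}

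\begin{proof}
Fix $b\in\mathcal B$. During stage $i$, a vertex $u\ge i$ can receive the
value $-x_u^*$ only if some path $P$ from $i$ to $u$, among the unassigned
vertices, is open from $X_i$ and carries $X_i$ to $-x_u^*$. For a given $P$,
the latter condition fixes the value $x$ of $X_i$. By~\eqref{eq:tele}
and~\eqref{eq:tau}, the probability of this event is
\[
b_i(x)\,w(P)\,\frac{\tau_u(-x_u^*)}{\tau_i(x)}
=\frac{\sigma_i}{\sigma_u}\,w(P)\,b_u(-x_u^*)\le w(P)\,b_u(-x_u^*).
\]
Conditioning the stage on having no conflict multiplies this bound by at
most $1/\Gamma_i(b)$. Summing over $P$, $i$ and $u$, we find that the mean
Hamming distance to $\x^*$ under $\nu_b$ is at most $D(b)$. The open ball of
radius $d/2$ around $\x^*$ has therefore $\nu_b$-measure at least
$1-2D(b)/d$. These balls are disjoint for distinct $b\in\mathcal B$, and it
remains to sum the pointwise bound of Theorem~\ref{thm:main} over each of
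them.
\end{proof}

The following example shows why it matters that the weights come from the
beliefs and not from the couplings. Let $\G$ have maximum degree $\Delta$,
with $\phi_i=1$, $\psi_{ij}=\exp(\beta s_{ij}x_ix_j)$ and
$\beta>\max\{1,\log(\Delta-1)\}$. Let $\x^*$ be any configuration in which,
at each vertex, the edges with $s_{ij}x_i^*x_j^*=1$ outnumber the others by
at least three. Writing
$n_{i\to j}(x)\propto\exp(h_{i\to j}\,x_i^*x)$, the update rule becomes
\[
h_{i\to j}\gets\sum_{k\sim i,\,k\ne j}s_{ik}x_i^*x_k^*\,
\operatorname{artanh}(\tanh\beta\,\tanh h_{k\to i}).
\]
When $h_{k\to i}\ge3\beta/2$, the last factor lies in
$[\beta-e^{-\beta}/2,\beta]$. The box $3\beta/2\le h\le\Delta\beta$ is thus
mapped into itself, and contains a fixed point by Brouwer's theorem. This
fixed point has pattern $\x^*$, and
\[
|r_{ij}|=\frac{\sinh2\beta}
{\sqrt{(\cosh2\beta+\cosh2h_{i\to j})(\cosh2\beta+\cosh2h_{j\to i})}}
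\le e^{-\beta},
\]
so that $\lambda_1\mu_2\le(\Delta-1)e^{-\beta}<1$. Our bounds apply to all
these patterns at once. They improve as $\beta$ grows, whereas the coupling
strength $\tanh\beta$ tends to $1$.

\subsection{Sharpness}\label{ssec:limits}

We first show that stems cannot be omitted from Theorem~\ref{thm:main}. Both
$R$ and $\Gamma(b)$ are continuous in the $r_{ij}$, so we may use tables
$b_{ij}$ with zero entries, viewed as limits of positive ones. Fix
$t\in(0,1)$. Let $\tau_1(1)=\tau_2(1)=t$, all other vertices having uniform
beliefs. To each $v\in\{1,2\}$ attach a triangle $vzz'$ with
$r_{vz}=r_{vz'}=t$ and $r_{zz'}=-1$. Join $1$ and $2$ by $k$ paths of length
two, each with correlations $t$ and $-t$. Summing over $x_z$ and $x_{z'}$, a
triangle gives the factor $1-t^2/\tau_v(x_v)^2$, which is $0$ for $x_v=1$
and $1-t^4$ for $x_v=-1$. When $x_1=x_2=-1$, each path gives $1-t^4$. Since
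$b_v(-1)=1/(1+t^2)$,
\[
R=(1-t^2)^2\,(1-t^4)^k.
\]
This is exactly $\Gamma(b)$: the set $\La_1$ consists of one triangle and of
$k$ lassos of weight $t^4$, the set $\La_2$ consists of the other triangle,
and the other sets are empty. The only frustrated cycles are the two
triangles, whose weight $t^2$ is as small as we wish, and yet $R\to0$ as
$k\to\infty$.

We next turn to the assumptions of Theorem~\ref{thm:stable}. For general
factors and alphabets, $R$ is defined through the same reparametrization,
and $\mu_2$ is, as in~\cite{MLF}, the largest maximal correlation between
two variables of a common factor.

\begin{prop}\label{prop:limits}
In each of the following settings, there are $c>0$ and fixed points on
graphs of bounded degree and arbitrarily large girth such that
$Z\le e^{-c|\V|}\,\ZB(b)$:
\begin{enumerate}
\item[(i)] binary pairwise models with $\lambda_1\mu_2\le1+\varepsilon$, for
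any given $\varepsilon>0$;
\item[(ii)] binary models with factors of three variables and $\mu_2=0$;
\item[(iii)] pairwise models on a fixed, large enough alphabet, with
$\lambda_1\mu_2<1$.
\end{enumerate}
\end{prop}

\begin{proof}
All single-site beliefs are taken uniform. Consider $n$ binary variables and
$m$ factors $\hat\psi_a=1+s_a\,r\prod_{i\in a}x_i$, with independent uniform
signs $s_a$. As $r\to1$, the number $\frac12(\sqrt{1+r}+\sqrt{1-r})$ tends
to $2^{-1/2}$; we fix $r<1$ for which it is at most $2^{-5/12}$. By
subadditivity of the square root,
\[
\Ex\bigl[\sqrt R\,\bigr]
\le2^{-n/2}\sum_\x\prod_a\Ex\Bigl[\sqrt{\hat\psi_a(\x_a)}\,\Bigr]
\le2^{\,n/2-5m/12},
\]
so some choice of signs gives $R\le2^{\,n-5m/6}$. We also recall that a
finite graph has finite covers of arbitrarily large girth.

For (i), take a cubic graph of large girth. Then $m=3n/2$ and
$R\le2^{-n/4}$. Replace each edge by a path of $k$ edges, whose correlations
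have modulus $r^{1/k}$ and multiply to the original one. This leaves $R$
unchanged and multiplies the number of variables by a constant, while
$\lambda_1\mu_2=(2r)^{1/k}\le1+\varepsilon$ for $k$ large.

For (ii), take as factor graph a cover of $K_{3,4}$, in which the factors
have degree $3$ and the variables degree $4$. Then $m=4n/3$ and
$R\le2^{-n/9}$. Any two variables of a factor are independent under its
belief, so $\mu_2=0$.

For (iii), fix an $18$-regular bipartite Ramanujan graph~\cite{LPS} with
$q>18^3$ vertices on each side. On each edge of a cubic graph of large
girth, let the belief be uniform on the edges of this bipartite graph, after
an independent uniform relabeling of one of its sides. Then
$\lambda_1\mu_2\le2\cdot2\sqrt{17}/18<1$. The mean number of configurations
with $W(\x)>0$ is $q^n(18/q)^{3n/2}<1$, so $R=0$ for some relabeling. Mixing
each edge belief with a small enough multiple of the uniform one makes it
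positive, does not increase $\mu_2$, and keeps $R\le e^{-n}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Every BP fixed point of a binary pairwise model accounts for a part of the
partition function, and frustration can reduce this part below the Bethe
estimate only by the explicit factor $\Gamma(b)$. We know of no earlier
extension of the Bethe lower bound to frustrated models which holds on all
graphs and involves only the correlations of the fixed point. It gives the
condition $\lambda_1\mu_2<1$, introduced as a criterion of stability, a
second meaning: below this threshold, and in general not above it, long
frustrated cycles cannot make the Bethe estimate too large on the
exponential scale.

The bounds are one-sided, as they must be when another pattern may carry
most of the mass. We have not treated the critical case $\lambda_1\mu_2=1$,
and we do not know whether the rate $1/g$ in Theorem~\ref{thm:stable}(iii)
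can be made exponential without a bound on the biases.

\end{document}
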